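\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{One Program, a Tower of States:\\The Sensitivity Frontier of Patient World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A patient world model fixes the law of a trajectory under each treatment, but not the fraction of patients harmed. Qi and Xiong proposed auditing this fraction under two budgets, one for dependence between stage noises and one for mismatch between treatment-specific responses. The resulting problem is nonconvex, and they solved it for one symmetric three-state model. We show that a single linear program solves it at every horizon and for all budgets, up to an error controlled by the largest transition probability $\eps$. For continuous states the error is zero and the mismatch budget has no effect. We also determine the worst-case error. With $h\ge3$ intermediate stages, common care and any fixed dependence budget below $1/2$, it has exact order $1/\log^{(h-1)}(1/\eps)$, where the logarithm is iterated $h-1$ times and the constants do not depend on $h$. To guarantee accuracy $\eta$, it is therefore necessary and sufficient that $1/\eps$ be a tower of $h-1$ exponentials topped by $\Theta(1/\eta)$. No experiment that follows one trajectory per patient can distinguish our near-extremal mechanisms from mechanisms with independent stages.
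\end{abstract}

\section{Introduction}
Counterfactual harm is the probability that a patient has an adverse outcome under regimen $A$ and would not have had it under regimen $B$. The transition kernels of a simulator leave this probability open. An audit must therefore bound it over all compatible mechanisms, and report how the bounds move when the causal assumptions are weakened.

Qi and Xiong \cite{QX} formulate such an audit for one intermediate health state. A budget $\rho$ limits the total variation between the joint noise law and the product of its marginals. A budget $\delta$ limits how often the two regimens respond differently at the same state. For three equiprobable states of risk $1/2$, they prove that the largest harm is $\min\{1/2,\,1/3+(\rho+\delta)/2\}$. Coupling each pair of states separately would give $1/2$. The difference is a \emph{compatibility gain}: one binary response table cannot disagree on all three pairs.

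Their work raises two questions. First, what is the frontier for other kernels and longer trajectories? They list optimization over the unknown product law and multivalued multistage sharpness as unsolved. Second, how large can the compatibility gain be in a model with many states? They found none in the native simulator configurations they examined.

We answer the two questions together. We introduce a linear program over two laws on pairs of trajectories, in which neither response tables nor products of unknown marginals appear. Theorem~\ref{thm:upper} shows that one mechanism nearly realizes each feasible point, without exceeding either budget. The error depends only on the horizon and the largest transition probability, and it vanishes for atomless kernels. Theorem~\ref{thm:lower} gives a matching lower bound. The compatibility gain always disappears as states become finer, but in the worst case each extra stage slows its disappearance by one more logarithm. Table~\ref{tab:scope} records the range of each result, and the appendices contain complete proofs.

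\section{Model, budgets and the linear target}
Let $\cS_0$ be a point, let $\cS_1,\dots,\cS_h$ be standard Borel spaces, and let $\cS_{h+1}=\{0,1\}$. For each arm $a\in\{A,B\}$ we know kernels $K_t^a(s,\cdot)$ from $\cS_{t-1}$ to $\cS_t$, $1\le t\le h+1$. They define the law $P_a$ of a trajectory $S^a=(S_1^a,\dots,S_{h+1}^a)$ with outcome $Y^a=S^a_{h+1}$. The model has \emph{common care} if $K_t^A=K_t^B$ for $t\ge2$. It is \emph{$\eps$-diffuse} if $K_t^a(s,\{y\})\le\eps$ for all $a,s,y$ and $t\le h$. Models with Lebesgue transition densities are $0$-diffuse. We write $[m]=\{1,\dots,m\}$ and $\TV(P,Q)=\frac12\|P-Q\|_1$.

A \emph{mechanism} consists of noises $\xi_1,\dots,\xi_{h+1}$ and measurable maps $f_t^a$ with $f_t^a(s,\xi_t)\sim K_t^a(s,\cdot)$ for every $s$. It generates $S_t^a=f_t^a(S^a_{t-1},\xi_t)$. Let $J$ be the joint law of the noises and $J_t$ its marginals. The mechanism is \emph{$(\rho,\delta)$-admissible} if $S^a\sim P_a$ for both arms and
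\begin{equation}
 \TV\Big(J,\bigotimes_tJ_t\Big)\le\rho,\qquad
 \Pr\{f_t^A(s,\xi_t)\ne f_t^B(s,\xi_t)\}\le\delta_t(s)\quad(t\ge2).\label{eq:budgets}
\end{equation}
Feasibility requires $\delta_t(s)\ge\delta^{\min}_t(s):=\TV(K_t^A(s,\cdot),K_t^B(s,\cdot))$, which we assume. Let $L(\rho,\delta)$ and $U(\rho,\delta)$ be the infimum and supremum of the harm $H=\Pr(Y^A=1,Y^B=0)$ over admissible mechanisms. For $h=1$ this is the joint sensitivity model of \cite{QX}, with both arm-specific state--outcome tables fixed at the values the kernels imply.

A mechanism is \emph{single-world independent} if, for each $a$, the variables $S_1^a,\xi_2,\dots,\xi_{h+1}$ are mutually independent. Every experiment that follows one trajectory per patient then has the law prescribed by the kernels, even if it adaptively resets states or switches regimens. In particular, $S^a\sim P_a$.

A law $\gamma_0$ of $(S^A,S^B)$ is \emph{bicausal} if each $S_t^a$ has conditional law $K_t^a(S^a_{t-1},\cdot)$ given both trajectories up to time $t-1$. Let $\Gamma(\rho)$ be the set of pairs $(\gamma,\gamma_0)$ such that
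\begin{equation}
\begin{gathered}
 \gamma\text{ has marginals }P_A,P_B,\qquad \gamma_0\text{ is bicausal},\qquad \TV(\gamma,\gamma_0)\le\rho,\\
 (S_1^A,S_1^B)\text{ has the same law under }\gamma\text{ and }\gamma_0.
\end{gathered}\label{eq:lp}
\end{equation}
Let $L^*(\rho)$ and $U^*(\rho)$ be the infimum and supremum of $H(\gamma)=\gamma(Y^A=1,Y^B=0)$ over $\Gamma(\rho)$. With slack variables for the total variation, these are linear programs. With $n$ states per stage they have $O(n^{2h})$ variables.

Run an admissible mechanism once under $J$ and once under $\bigotimes_tJ_t$. The two trajectory laws satisfy~\eqref{eq:lp}, so
\begin{equation}
 L^*(\rho)\le L(\rho,\delta)\le U(\rho,\delta)\le U^*(\rho).\label{eq:outer}
\end{equation}
The program ignores the requirement that one response table serve all pairs of states. It also charges only for dependence visible along the two trajectories. We now determine what these relaxations cost.

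\section{The frontier is linear programming up to an iterated logarithm}
Put $\tow_0(x)=x$ and $\tow_j(x)=2^{\tow_{j-1}(x)}$. For $h\ge2$ and $0<\eps\le1$, let
\[
 \Lambda_h(\eps)=\min\{x\ge1:\tow_{h-1}(x)\ge1/\eps\}.
\]
This is the $(h-1)$-fold binary logarithm of $1/\eps$, truncated at one. Set $\Lambda_1=\Lambda_2$.

\subsection{Every feasible point is nearly realizable}
\begin{theorem}[Near-sharpness at all budgets]\label{thm:upper}
For an $\eps$-diffuse model with $0<\eps\le1$, put
\[
 \Delta=\begin{cases}510/\Lambda_h(\eps)&\text{under common care with }h\ge3,\\
 18\,\Lambda_h(\eps)^{-1/16}&\text{otherwise.}\end{cases}
\]
For every $\rho\in[0,1]$ and $(\gamma,\gamma_0)\in\Gamma(\rho)$, some single-world independent, $(\rho,\delta^{\min})$-admissible mechanism has harm within $\Delta$ of $H(\gamma)$. Hence, for all feasible budgets,
\[
 0\le L(\rho,\delta)-L^*(\rho)\le\Delta,\qquad 0\le U^*(\rho)-U(\rho,\delta)\le\Delta.
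\]
\end{theorem}
Only the harm is approximated. The kernels, both trajectory laws and both budgets are respected exactly.

\begin{corollary}[Exact frontier for continuous states]\label{cor:exact}
In a $0$-diffuse model, $L(\rho,\delta)=L^*(\rho)$ and $U(\rho,\delta)=U^*(\rho)$ at every horizon and for all feasible budgets. Every value strictly between the endpoints is attained. Requiring single-world independence does not change the endpoints.
\end{corollary}
The two budgets, which are interchangeable in the three-state example, thus play different roles for continuous states: only $\rho$ matters. Further single-trajectory experiments that confirm the kernels cannot narrow the interval. By mixing feasible pairs, $U^*$ is concave and $L^*$ is convex. At $\rho=0$ they are bicausal transport values. At $\rho=1$ every coupling $\gamma$ is feasible, and they are the endpoint-only Fr\'echet bounds.

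\paragraph{Why compatibility can be arranged.}
We first write each outcome, up to a small error, as a function of independent uniform \emph{letters}, one per stage. We then use the fine detail of a state to store a \emph{key}, which is a tree labelled by future letters. The shared noise selects a branch, and each arm reads its letters from its own key along that branch. The relative position of the two keys can encode any bicausal coupling of the letters, up to rounding. Each key alone is uniformly distributed, so a diffuse transition can carry it to the next stage.

\paragraph{Why dependence costs no more than $\rho$.}
To pass from $\gamma_0$ to $\gamma$, we reweight the noise by the likelihood ratio of the two letter laws. Such reweighting would normally change the noise marginals, and with them the kernels and the product law in~\eqref{eq:budgets}. We prevent this by scrambling both keys with one uniformly random tree automorphism. The letters are then independent of all later noise, and the constraints in~\eqref{eq:lp} keep every marginal fixed. Appendices~\ref{app:letters}--\ref{app:upper} give the proof.

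\subsection{A tower of states is necessary}
\begin{theorem}[Persistence of the compatibility gain]\label{thm:lower}
For every $h\ge2$, $0<\eps\le1$ and $0\le\rho<1/2$, there is a finite $\eps$-diffuse model with common care such that
\[
 U^*(\rho)=\frac12,\qquad U(\rho,0)\le\frac12-\frac{1-2\rho}{10^4\,\Lambda_h(\eps)}.
\]
The value $U^*(\rho)$ is attained by laws under which the arms never occupy the same intermediate state.
\end{theorem}
By the last assertion, the gap survives if the program also requires equal states to respond equally, as the pairwise bound of \cite{QX} does. Combining the two theorems, for $h\ge3$ and $\rho<1/2$,
\begin{equation}
 \frac{1-2\rho}{10^4\,\Lambda_h(\eps)}\ \le\ \sup\,\{U^*(\rho)-U(\rho,0)\}\ \le\ \frac{510}{\Lambda_h(\eps)},\label{eq:law}
\end{equation}
where the supremum is over $\eps$-diffuse common-care models of horizon $h$. In particular, fix $\rho<1/2$. Once $h$ exceeds the number of logarithms needed to reduce $1/\eps$ to one, the worst-case gain is bounded below by a constant independent of $\eps$.

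\paragraph{Why the gain persists.}
The three-state obstruction can be avoided when a state has other partners with nearly the same prognosis. We use many triples and give them well-separated prognoses. At the last intermediate stage a prognosis is a risk. One stage earlier it is a law on risks, then a law on such laws, and so on. Each level contains exponentially more separated points than the previous one. Appendix~\ref{app:lower} constructs a tower-sized family of triples, together with a component that uses up the dependence budget.

\section{Extensions}
\subsection{An explicit curved frontier}
Let $h=1$, with $S_1^A$ uniform on $[0,1]$ and $S_1^B$ uniform on $(1,3]$. Let the common terminal risk be $s$ on $[0,1]$, one on $(1,2]$ and zero on $(2,3]$. For $\rho\le1/3$ the sharp endpoints are
\begin{equation}
 L=\frac{\tau^2}{2},\qquad U=\frac{1-\tau^2}{2},\qquad
 \text{where }\tau\in[0,\tfrac12]\text{ solves }\rho=\frac13-2\tau^2+\frac43\tau^3.\label{eq:example}
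\end{equation}
The outer bound $H\ge1/8-\rho/2$ of \cite{QX} certifies positive harm for $\rho<1/4$. The true threshold is $1/3$. Appendix~\ref{app:ext} solves the program.

\subsection{Irrelevant covariates and absorbing states}
Take a model with at most $n\ge2$ states per stage, and append $b$ fresh random bits to each intermediate state. The bits affect no transition, and $L^*,U^*$ do not change. Nevertheless, for $\eta\in(0,1)$, taking $b=(nh/\eta)^{O(h)}$ moves both sharp endpoints to within $\eta$ of $L^*,U^*$ at all budgets. A compatibility gain therefore relies on the assumption that responses ignore such details, which the kernels cannot confirm.

Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact} also allow atoms of any size at states such as death, from which all further transitions are deterministic. Appendix~\ref{app:ext} proves both statements.

\section{Related work}
Our target is the probability of necessity and sufficiency \cite{TP}. Dawid, Humphreys and Musio \cite{DHM} obtain sharp bounds for chains of binary mediators. Haugh and Singal \cite{HS} bound dynamic counterfactuals by polynomial optimization over joint response laws. The budgets~\eqref{eq:budgets} are those of Qi and Xiong \cite{QX}. We use their three-state obstruction and their total-variation comparison in Theorem~\ref{thm:lower}. Their symmetric witness also moves mass while keeping the noise marginals fixed, and our reweighting does this for general models.

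For one mediator, Tofighi \cite{Tof} compares independence of the whole response vector with coordinatewise independence. He gives finite tests for equality of the resulting bounds and shows that the ranges agree in a Gaussian model. His sensitivity radii constrain pair couplings and response margins, rather than dependence between whole stages. Li et al.\ \cite{Li} take bicausal couplings as the admissible class when comparing two history-indexed policies. The distinction between single-world and cross-world independence is due to Robins and Richardson \cite{RR}.

Bicausal transport and its backward recursion are developed in \cite{PP,BBLZ}. Beiglb\"ock, Pammer and Schrott \cite{BPS} represent bicausal couplings by adapted bijections on enlarged spaces, and prove that such bijections are dense under absolute continuity. The case $\rho=\eps=0$ of our result is close in spirit to theirs, and our pair-labelled tree is a finite version of their representation. Iterated transport metrics and their description by tree automorphisms go back to Vershik \cite{Ver}. Scrambling by a uniform group element is the principle of the one-time pad. Exponential growth of metric entropy on passing to a space of measures is also known \cite{Klo,BB}. Our contributions are the realization of the program~\eqref{eq:lp} within both budgets and the matching rates~\eqref{eq:law}.

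\section{Limitations and responsible use}
\begin{table}[h]
\centering\caption{Worst-case distance between the sharp endpoints and the linear program. Lower bounds concern the upper endpoint, $\delta=\delta^{\min}$ and fixed $\rho<1/2$.}\label{tab:scope}
\begin{tabular}{ll}
\toprule
Model class & Error\\
\midrule
Atomless kernels, any $h$ & Zero\\
Common care, $h\ge3$ & Exact order $1/\Lambda_h(\eps)$\\
General kernels, $h\ge2$ & Between orders $1/\Lambda_h(\eps)$ and $\Lambda_h(\eps)^{-1/16}$\\
General kernels, $h=1$ & At most order $\Lambda_2(\eps)^{-1/16}$\\
\bottomrule
\end{tabular}
\end{table}
For $h=2$, and for arm-specific later kernels with $h\ge2$, we determine the height of the tower but not the exponent. The rate for $h=1$ is not claimed to be optimal. We assume that the trajectory laws agree with the kernels, so dependence already visible within one arm is outside our scope. The constants are not optimized, and $\Delta$ is not a useful numerical certificate for small models. The outer bound~\eqref{eq:outer} holds for every model.

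The witnesses depend irregularly on the state and are not proposed as physiological mechanisms. Justified smoothness or monotonicity assumptions may narrow the interval. All results are conditional on the stated causal model and do not validate a simulator for clinical use.

\appendix
\section{Reduction to finitely many letters}\label{app:letters}
On standard Borel spaces, maximal couplings and conditional laws can be chosen measurably in a parameter, and any kernel can be sampled by a measurable function of a uniform variable. We use these standard facts without further comment.

A \emph{lettering} with sizes $m_1,\dots,m_{h+1}\ge2$ is a family of kernels $K_t^a(s,w,\cdot)$, $w\in[m_t]$, with
\begin{equation}
 \frac1{m_t}\sum_wK_t^a(s,w,\cdot)=K_t^a(s,\cdot),\qquad
 \frac1{m_t}\sum_w\TV\big(K_t^A(s,w,\cdot),K_t^B(s,w,\cdot)\big)\le\delta_t^{\min}(s).\label{eq:lettering}
\end{equation}
The \emph{lettered chain} of arm $a$ draws a fresh uniform letter $W_t\in[m_t]$ and then draws $S_t\sim K_t^a(S_{t-1},W_t,\cdot)$. The lettering has \emph{error} $e$ if there are functions $\Phi^a$ such that $\Pr\{S_{h+1}\ne\Phi^a(W_1,\dots,W_{h+1})\}\le e$ in both lettered chains.

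Fix an integer $M\ge16$. Omitting indices below one, set
\begin{equation}
 (m_{h+1},m_h,m_{h-1})=\begin{cases}(M,M,64^M)&\text{under common care with }h\ge3,\\(M,M^4,2^{M^5})&\text{otherwise,}\end{cases}\label{eq:sizes}
\end{equation}
and $m_{t-1}=2^{m_t^4}$ for $2\le t\le h-1$.

\begin{lemma}\label{lem:letters}
Every model has a lettering with these sizes and error $3/M$.
\end{lemma}
\begin{proof}
Working backwards, we assign to each $s\in\cS_t$ a predictor $\phi_t^a(s)$, which is a Boolean function of $(w_{t+1},\dots,w_{h+1})$. Let $N_t$ be the larger of the numbers of values taken by $\phi_t^A$ and $\phi_t^B$. We start from $\phi^a_{h+1}(y)=y$ and end with $\Phi^a=\phi_0^a$. The error is at most $\sum_te_t$, where $e_t$ bounds the probability that
\[
 \phi_t^a(S_t)(W_{t+1},\dots,W_{h+1})\ne\phi^a_{t-1}(S_{t-1})(W_t,\dots,W_{h+1}).
\]

\emph{Stage $h+1$.} Put $p^a(s)=K^a_{h+1}(s,\{1\})$. Draw $u$ uniformly from $(0,1]$, and set $y^a=\one\{u\le p^a(s)\}$ and $w=\lceil Mu\rceil$. Let $K^a_{h+1}(s,w,\cdot)$ be the law of $y^a$ given $w$. Then~\eqref{eq:lettering} holds, because $w$ is uniform and $(y^A,y^B)$ is a maximal coupling. The threshold predictor $\phi_h^a(s)(w)=\one\{w\le\lfloor Mp^a(s)\rfloor\}$ gives $e_{h+1}\le1/M$ and $N_h\le M+1$.

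\emph{Stages $t\le h$.} Given $s$, draw $(y^A,y^B)$ from a maximal coupling of the two kernels. The pair $\psi=(\phi_t^A(y^A),\phi_t^B(y^B))$ has at most $N_t^2$ possible values. Order them, and cut $(0,1]$ into consecutive left-open intervals whose lengths are their probabilities. Draw $u$ uniformly from the interval of the realized value, and put $w=\lceil m_tu\rceil$. Again $w$ is uniform, so the laws of $y^a$ given $w$ satisfy~\eqref{eq:lettering}.

Define $\phi_{t-1}^a(s)(w,\cdot)$ as the $a$-component of the value whose interval contains $w/m_t$. It equals $\phi_t^a(y^a)$ unless the cell $((w-1)/m_t,w/m_t]$ meets two intervals. Hence
\begin{equation}
 e_t\le N_t^2/m_t,\qquad N_{t-1}\le N_t^{m_t}.\label{eq:step}
\end{equation}
In the second case of~\eqref{eq:sizes}, this gives $e_h\le1/M$ and $N_{h-1}^3\le(M+1)^{3M^4}\le m_{h-1}$.

In the first case, $\psi$ at stage $h$ is a single threshold in $\{0,\dots,M\}$. Order the thresholds increasingly. The one whose interval contains $u$ is then a nondecreasing function $j(u)$; put $j(0)=0$. Thresholds $j$ and $j'$ disagree on a fraction $|j-j'|/M$ of the final letters, so
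\[
 e_h\le\frac1M\sum_{w=1}^M\frac{j(w/M)-j((w-1)/M)}{M}\le\frac1M.
\]
A predictor at stage $h-1$ is now a nondecreasing list of $M$ thresholds. Thus $N_{h-1}\le\binom{2M}{M}\le4^M$, and again $N_{h-1}^3\le m_{h-1}$.

For $t\le h-1$, the bound $N_t^3\le m_t$ and~\eqref{eq:step} give $e_t\le m_t^{-1/3}$ and $N_{t-1}^3\le m_t^{m_t}\le m_{t-1}$. These remaining errors sum to at most $2\cdot4^{-M}\le1/M$.
\end{proof}

\section{Keys and marginal-preserving reweighting}\label{app:keys}
In this section and the next, the sizes $m_t\ge2$ are arbitrary. Let $\mathbb T_t$ be the rooted tree whose nodes are the strings $(x_{t+1},\dots,x_i)$, $t\le i\le h+1$, with $x_j\in[m_j^3]$. Let $G_t$ be its group of root-preserving automorphisms. A \emph{key} labels each nonroot node $(x_{t+1},\dots,x_i)$ by a letter in $[m_i]$, so that all letters occur equally often among the children of any node. Let $\cK_t$ be the set of keys on $\mathbb T_t$, and put $n_t=m_t|\cK_t|$. Then
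\begin{equation}
 |\cK_{h+1}|=1,\qquad |\cK_t|\le|\cK_{t-1}|\le n_t^{m_t^3}.\label{eq:keycount}
\end{equation}
Matching children with equal labels, from the root downwards, proves the following fact.
\begin{quote}
(T) Any two keys satisfy $k'=k\circ g$ for some $g\in G_t$. If they agree along the path to a leaf $v$, then $g$ can be chosen to fix $v$.
\end{quote}

For $t\ge2$, let $\hat\xi_t=(V_t,g_t)$ be uniform on $[m_t^3]\times G_t$. \emph{Reading} a key $k\in\cK_{t-1}$ produces a letter and a new key:
\[
 R_t(k,\hat\xi_t)=\big(k(V_t),\ x\mapsto k(V_t,g_t(x))\big)\in[m_t]\times\cK_t.
\]
For every fixed $k$ this pair is uniform, by the equal frequency of letters and (T).

\begin{lemma}\label{lem:keys}
Let $\nu,\nu_0$ be couplings of two uniform words in $\prod_{t=1}^{h+1}[m_t]$, with $\TV(\nu,\nu_0)\le\rho$. Suppose that they give the same law to the pair of first letters, and that under $\nu_0$ each letter is uniform given the earlier letters of both words. Then there is a finite variable $\hat\xi_1$, jointly distributed with uniform $\hat\xi_2,\dots,\hat\xi_{h+1}$, and there are functions $(W_1^a,Z_1^a)\in[m_1]\times\cK_1$ of $\hat\xi_1$, such that:
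\begin{enumerate}
\item[(i)] the law of $(\hat\xi_1,\dots,\hat\xi_{h+1})$ is within $\rho$ of the product of its marginals;
\item[(ii)] for each $a$, the variables $(W_1^a,Z_1^a),\hat\xi_2,\dots,\hat\xi_{h+1}$ are independent and uniform;
\item[(iii)] if $(W_t^a,Z_t^a)=R_t(Z^a_{t-1},\hat\xi_t)$, the law of $(W^A,W^B)$ is within $\sum_{t\ge2}1/m_t$ of $\nu$.
\end{enumerate}
Distances are in total variation.
\end{lemma}
\begin{proof}
\emph{Step 1: rounding.} Fix $t\ge2$ and a history of letter pairs, and write $m=m_t$. Let $\pi$ be the conditional law of the next pair under $\nu_0$, taken uniform if the history has probability zero. Its row and column sums are $1/m$. The integer matrix $1+\lfloor(m^3-m^2)\pi_{ww'}\rfloor$ has row and column sums at most $m^2$. Its total row deficit equals its total column deficit. Adding nonnegative integers therefore gives a matrix $D$ with all row and column sums $m^2$, and
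\[
 D_{ww'}\ge1,\qquad D_{ww'}/m^3\ge(1-1/m)\pi_{ww'}.
\]
Let $\nu_1$ have the first-pair law of $\nu_0$ and the transitions $D/m^3$. It has uniform marginals, and $\nu_1\ge\lambda\nu_0$ with $\lambda=\prod_{t\ge2}(1-1/m_t)$. Put
\[
 \nu'=\nu_1+\lambda(\nu-\nu_0)\ \ge\ \lambda\nu.
\]
This is a probability law with uniform marginals and the same first-pair law. It satisfies $\TV(\nu',\nu_1)\le\rho$ and $\TV(\nu',\nu)\le1-\lambda\le\sum_{t\ge2}1/m_t$. Every $D$ is positive, so the density $r=d\nu'/d\nu_1$ exists.

\emph{Step 2: independent noises realize $\nu_1$.} For each first pair $\omega$, label $\mathbb T_1$ by letter pairs from the root downwards. At each node give $D_{ww'}$ children the label $(w,w')$, using the matrix for the history formed by $\omega$ and the labels on the path to that node. The two components of this labelling are keys $k_\omega^A,k_\omega^B$. The labels along the path to a uniform leaf have law $\nu_1(\cdot\mid\omega)$.

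Let $\hat\xi_1=(\omega,g_1)$, where $\omega=(W_1^A,W_1^B)$ has the first-pair law and $g_1$ is independent and uniform on $G_1$. Put $Z_1^a=k^a_\omega\circ g_1$. By (T), $(W_1^a,Z_1^a)$ is uniform. Let $\hat J_0$ be the law making all $\hat\xi_t$ independent, with expectation $\E_0$.

The later noise $\hat\xi_{>1}=(\hat\xi_2,\dots,\hat\xi_{h+1})$ determines leaves $v_t$ of $\mathbb T_t$, where $v_{h+1}$ is the empty string and $v_{t-1}=(V_t,g_t(v_t))$. By backward induction, $v=v_1$ is uniform, and successive readings of any key in $\cK_1$ return its labels along the path to $v$. So $W^a_2,\dots,W^a_{h+1}$ are the labels of $k^a_\omega$ along the path to $X=g_1(v)$. Under $\hat J_0$, the leaf $X$ is uniform given $\hat\xi_1$. Hence $(W^A,W^B)\sim\nu_1$.

\emph{Step 3: reweighting.} Define $d\hat J=r(W^A,W^B)\,d\hat J_0$. Under $\hat J$ the words have law $\nu'$, which proves (iii). Also $\TV(\hat J,\hat J_0)=\TV(\nu',\nu_1)\le\rho$. Since $X$ is uniform given $\hat\xi_1$,
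\[
 \E_0[r\mid\hat\xi_1]=\nu'(\omega)/\nu_1(\omega)=1.
\]
Thus $\hat\xi_1$ keeps its law.

The group $G_1$ is transitive on leaves, so $(\omega,X)$ is independent of $\hat\xi_{>1}$ under $\hat J_0$. Given $(\omega,X,\hat\xi_{>1})$, the automorphism $g_1$ is uniform on $\{g:g(v)=X\}$. This set is invariant under right multiplication by the stabilizer of $v$. By (T), $Z_1^a$ is then uniform on the keys whose labels along the path to $v$ are $W_2^a,\dots,W_{h+1}^a$. That conditional law depends on $(\omega,X)$ only through $W^a$. Since $r$ is a function of $(\omega,X)$,
\[
 \E_0[r\mid W^a,Z_1^a,\hat\xi_{>1}]=\E_0[r\mid W^a]=1.
\]
The last equality holds because $\nu'$ and $\nu_1$ have the same marginals. So $(W_1^a,Z_1^a,\hat\xi_{>1})$ has the same law under $\hat J$ as under $\hat J_0$, which proves (ii). All marginals of $\hat J$ now agree with those of $\hat J_0$, which proves (i).
\end{proof}

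\section{Realization in a diffuse model}\label{app:realize}
Write $|\mu|$ for the total mass of a measure, $\kappa_*\mu$ for its image under $\kappa$, and $\mathrm{unif}$ for a uniform law.

\begin{lemma}\label{lem:balance}
Let $\mu$ be a random subprobability measure on a standard Borel space $\cS$, with all atoms at most $\eps'>0$. For every finite set $\cK$ there is a nonrandom measurable map $\kappa:\cS\to\cK$ with
\[
 \E\,\big\|\kappa_*\mu-|\mu|\,\mathrm{unif}\big\|_1\le\sqrt{2\eps'|\cK|}.
\]
\end{lemma}
\begin{proof}
Along refining finite partitions that separate points, the sum $\sum_C\mu(C)^2$ over cells decreases to $\sum_y\mu(\{y\})^2\le\eps'$. By dominated convergence, some partition has $\E\sum_C\mu(C)^2\le2\eps'$. Give its cells independent uniform values in $\cK$. For fixed $\mu$, each $\kappa_*\mu(z)$ has mean $|\mu|/|\cK|$, and their variances sum to at most $\sum_C\mu(C)^2$. By Cauchy--Schwarz the bound holds on average over $\kappa$, and hence for some $\kappa$.
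\end{proof}

\begin{proposition}\label{prop:realize}
Suppose an $\eps$-diffuse model, $\eps>0$, has a lettering with sizes $m_t$ and error $e$. For every $(\gamma,\gamma_0)\in\Gamma(\rho)$ there is a single-world independent, $(\rho,\delta^{\min})$-admissible mechanism whose harm satisfies
\begin{equation}
 |H-H(\gamma)|\le4e+\sum_{t=2}^{h+1}\frac1{m_t}+\sum_{t=1}^h\sqrt{8\eps n_t}.\label{eq:realize}
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: from trajectories to letters.} Given both trajectories, draw all letters independently. The letter $W_t^a$ is drawn from its conditional law given $(S^a_{t-1},S^a_t)$ in the lettered chain. This channel turns $\gamma,\gamma_0$ into laws $\nu,\nu_0$ on pairs of words.

Under either law, each arm with its letters is a lettered chain, so each word is uniform. The first-pair laws agree by~\eqref{eq:lp}, and a common channel cannot increase total variation. Past letters depend only on past states and independent randomness. So under $\gamma_0$, the state $S_t^a$ still has law $K_t^a(S^a_{t-1},\cdot)$ given all earlier states and letters, and $W_t^a$ is conditionally uniform. Lemma~\ref{lem:keys} therefore applies. Moreover, the event $F=\{\Phi^A(W^A)=1,\Phi^B(W^B)=0\}$ satisfies
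\begin{equation}
 |\nu(F)-H(\gamma)|\le2e.\label{eq:F}
\end{equation}

\emph{Step 2: storing keys in states.} For each $(t,s,w)$, let $\mu^0$ be the minimum of the measures $K_t^A(s,w,\cdot)$ and $K_t^B(s,w,\cdot)$. Put $\mu^a=K_t^a(s,w,\cdot)-\mu^0$. For $t\le h$ these measures have atoms at most $m_t\eps$, by~\eqref{eq:lettering}.

Choose $a$ uniformly, $s$ from the law of $S_{t-1}$ under $P_a$, $w$ uniformly and $b$ uniformly from $\{0,a\}$. Lemma~\ref{lem:balance}, applied to $\mu^b$, gives $\kappa_t:\cS_t\to\cK_t$ with
\begin{equation}
 \sum_a\sum_{b\in\{0,a\}}\E_{s,w}\,\tfrac12\big\|(\kappa_t)_*\mu^b-|\mu^b|\,\mathrm{unif}\big\|_1\le\sqrt{8\eps n_t}.\label{eq:miss}
\end{equation}
Let $\kappa_{h+1}$ be the constant map. For each $(t,s,w,b)$ with $\mu^b\ne0$, choose a randomized map from target keys $z$ to states $y$ such that, for uniform $z$,
\[
 y\sim\mu^b/|\mu^b|,\qquad \Pr\{\kappa_t(y)\ne z\}=\TV\big((\kappa_t)_*\mu^b/|\mu^b|,\mathrm{unif}\big).
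\]
To obtain it, couple $z$ maximally with $\kappa_t(y)$ and then draw $y$ given its key.

\emph{Step 3: the mechanism.} Let $\xi_t=(\hat\xi_t,\zeta_t,\zeta_t')$, where the $\hat\xi_t$ come from Lemma~\ref{lem:keys} and the other variables are independent uniforms on $(0,1)$. Define $f_t^a(s,\xi_t)$ as follows.
\begin{enumerate}
\item Set $(w,z)=(W_1^a,Z_1^a)$ if $t=1$, and $(w,z)=R_t(\kappa_{t-1}(s),\hat\xi_t)$ otherwise.
\item Set $b=0$ if $\zeta_t\le|\mu^0|$, and $b=a$ otherwise.
\item Return the state $y$ produced from $z$ by the map for $(t,s,w,b)$, using randomness $\zeta_t'$.
\end{enumerate}
For every fixed $s$, the pair $(w,z)$ is uniform. So $y$ has law $K_t^a(s,w,\cdot)$ given $w$, and law $K_t^a(s,\cdot)$ overall. For $t\ge2$ the two arms respond equally at $s$ whenever $b=0$. Their mismatch is thus at most the average of $1-|\mu^0|$ over $w$, which is at most $\delta_t^{\min}(s)$ by~\eqref{eq:lettering}. Parts (i) and (ii) of Lemma~\ref{lem:keys} give the dependence budget and single-world independence. Hence the mechanism is admissible.

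\emph{Step 4: its harm.} Let $\widetilde W^a$ be the letters actually used along arm $a$. By Lemma~\ref{lem:keys}(ii), this arm and its letters form a lettered chain. So $\Pr\{Y^a\ne\Phi^a(\widetilde W^a)\}\le e$.

Call it a miss when a returned state $y$ has $\kappa_t(y)\ne z$. The left side of~\eqref{eq:miss} is the sum over arms of the miss probabilities at stage $t$. If no miss occurs, induction gives $\kappa_t(S_t^a)=Z_t^a$ and $\widetilde W^a=W^a$, with $W^a,Z^a$ as in Lemma~\ref{lem:keys}(iii). Therefore
\[
 |H-\nu(F)|\le2e+\sum_{t=1}^h\sqrt{8\eps n_t}+\sum_{t=2}^{h+1}\frac1{m_t}.
\]
Together with~\eqref{eq:F}, this proves~\eqref{eq:realize}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact}}\label{app:upper}
\paragraph{The error.}
Use the lettering of Lemma~\ref{lem:letters}, and suppose that $n_1^2\le1/\eps$. By~\eqref{eq:sizes} and~\eqref{eq:keycount}, $n_{t-1}\ge4n_t$ for $2\le t\le h$. Also $n_1\ge|\cK_h|\ge M!\ge32M^2$. So the last sum in~\eqref{eq:realize} is at most $2\sqrt{8/n_1}\le1/M$. The middle sum is at most $3/M$, and $4e\le12/M$. The total error is at most $16/M$.

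\paragraph{The size of $n_1$.}
Put $\ell_t=\log_2n_t$. By~\eqref{eq:keycount},
\[
 \ell_{h+1}=\log_2M\le M/4,\qquad \ell_{t-1}\le\log_2m_{t-1}+m_t^3\ell_t.
\]
In both cases of~\eqref{eq:sizes}, this gives $\ell_h\le M^4/2$ and $\ell_{h-1}\le M^{16}\le m_{h-1}$. For $h\le2$ we conclude that $n_1^2\le\tow_1(2M^{16})$.

Let $h\ge3$. For $2\le t\le h-1$, the bound $\ell_t\le m_t$ implies $\ell_{t-1}\le2m_t^4\le m_{t-1}$. In particular $n_1\le m_1^2$. Since $m_{t-1}^5\le2^{m_t^5}$,
\[
 n_1^2\le m_1^5\le\tow_{h-2}(m_{h-1}^5).
\]
The right side is $\tow_{h-1}(30M)$ under common care, and at most $\tow_{h-1}(2M^{16})$ otherwise.

\paragraph{The choice of $M$.}
Write $\Lambda=\Lambda_h(\eps)$. Take $M=\lfloor x\rfloor$, where $x=\Lambda/30$ in the first case of the theorem and $x=(\Lambda/2)^{1/16}$ in the second. If $x\ge16$, then $\Lambda>1$, so the tower defining $\Lambda$ equals $1/\eps$. Hence $n_1^2\le1/\eps$, and the error is at most $16/M\le17/x\le\Delta$. If $x<16$, then $\Delta>1$, and independent maximal couplings at every stage suffice. With~\eqref{eq:outer}, this proves Theorem~\ref{thm:upper}.\hfill$\square$

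\paragraph{Continuous states.}
A $0$-diffuse model is $\eps$-diffuse for every $\eps>0$, and $\Delta\to0$ as $\eps\to0$. This proves the endpoint claims of Corollary~\ref{cor:exact}.

For intermediate values, mix the noise law of an admissible mechanism with the product of its marginals. This preserves admissibility and joins the mechanism to one with independent stages. Two mechanisms with independent stages are joined by choosing between them with an independent biased coin at each stage. Harm is continuous along these paths, so the attainable values form an interval.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\cT_0=[0,1]$ with $d_0(x,y)=|x-y|$. Let $\cT_j$ be the set of finitely supported probability laws on $\cT_{j-1}$, with the Wasserstein-1 metric $d_j$ induced by $d_{j-1}$. Define reflection by $\bar x=1-x$ on $\cT_0$, and by taking image measures on $\cT_j$. Call $\theta$ \emph{symmetric} if $\bar\theta=\theta$.

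\begin{lemma}\label{lem:packing}
For $j\ge1$ and real $x\ge1$, the space $\cT_j$ contains at least $\tow_j(x)^4$ symmetric points at mutual distance at least $1/(1616x)$.
\end{lemma}
\begin{proof}
Let $k=\lceil100x\rceil\le101x$. For $c\in\{0,1\}^k$, put mass $1/(2k)$ at each of $y_i$ and $1-y_i$, where $y_i=(i-1+c_i)/(2k)$ and $i\in[k]$. These laws are symmetric. Since $y_1\le\dots\le y_k\le1/2$, monotone transport shows that their distance is the Hamming distance of the words divided by $2k^2$.

By Hoeffding's inequality, at most a fraction $e^{-k/8}$ of the words lie within Hamming distance $k/4$ of a given word. Greedy selection gives at least $e^{k/8}\ge\max\{8^6,2^{4x}\}$ points of $\cT_1$ at mutual distance at least $1/(8k)$.

Now suppose one level contains $n\ge8^6$ symmetric points with separation $\eta$. Put $q=\lfloor n^{1/6}\rfloor\ge8$, and form $b=\lfloor n/q\rfloor\ge n/(2q)$ disjoint groups of $q$ points. A word in $[q]^b$ selects one point from each group. The uniform law on the selected points is a symmetric point of the next level.

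By Hoeffding's inequality, the fraction of words agreeing with a given word in at least $2b/q$ places is at most $e^{-2b/q^2}\le e^{-\sqrt n}$. Greedy selection gives $n'\ge e^{\sqrt n}$ laws at mutual total variation at least $1-2/q$. Their separation is at least $(1-2/q)\eta$.

We have $(n')^{1/4}\ge2^{n^{1/4}}$, which gives the stated count by induction. Also $n'\ge64n$, so $q$ at least doubles at each step. The terms $2/q$ therefore sum to at most $1/2$, and the separation stays at least $1/(16k)$.
\end{proof}

\paragraph{The model.}
Put $\Lambda=\Lambda_h(\eps)$ and $\eta=1/(1616\Lambda)$. Lemma~\ref{lem:packing} gives symmetric, $\eta$-separated points $\theta^0,\dots,\theta^N\in\cT_{h-1}$ with $N\ge\max\{2,1/\eps\}$.

A state at stage $t$ has a \emph{type} in $\cT_{h-t}$. For $t<h$, a state of type $\theta$ moves to $(\theta',l)$, where $\theta'\sim\theta$ is the new type and $l$ is an independent uniform label in $\mathbb Z_N$. At stage $h$ the type is the terminal risk. From a state of symmetric type, the outcome has mean $1/2$. The first-stage laws are as follows.
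\begin{itemize}
\item Both arms spread mass $1-2\rho$ uniformly over states $(i,c)\in[N]\times\mathbb Z_3$, where $(i,c)$ has type $\theta^i$.
\item Arm $A$ spreads mass $2\rho$ uniformly over $N$ further states of type $\theta^0$.
\item Arm $B$ spreads mass $2\rho$ uniformly over $2N$ further \emph{sure} states. Half have as type the iterated point mass at $0$, and half the iterated point mass at $1$.
\end{itemize}
Keeping only reachable states gives a finite $\eps$-diffuse model with common care. Both arms have risk $1/2$, so every coupling satisfies
\begin{equation}
 H=\tfrac12-\tfrac12\Pr(Y^A=Y^B).\label{eq:agree}
\end{equation}

\paragraph{The program reaches $1/2$.}
Define $\gamma_0$ in two parts. With probability $1-2\rho$, start $A$ at a uniform $(i,c)$ and $B$ at $(i,c+1)$. At each later stage give $B$ the reflection of $A$'s type, and finally set $Y^B=1-Y^A$. These are valid transitions because $\theta^i$ is symmetric. With probability $2\rho$, start the arms independently at their further states, and run their types and outcomes independently. In both parts, let $B$'s label exceed $A$'s by one at stages $2,\dots,h$. This law is bicausal, and the arms never share an intermediate state.

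Obtain $\gamma$ by conditioning the second part on $Y^A\ne Y^B$, keeping its weight $2\rho$. Before conditioning, $Y^A$ is a fair bit independent of $(S_1^A,S^B)$ in that part, and $Y^B$ is a fair bit independent of $S^A$. So conditioning preserves both trajectory laws and the law of $(S_1^A,S_1^B)$. It changes the whole law by $2\rho\cdot\frac12=\rho$ in total variation. Thus $(\gamma,\gamma_0)\in\Gamma(\rho)$, and~\eqref{eq:agree} gives $U^*(\rho)=H(\gamma)=1/2$.

\paragraph{Every mechanism falls short.}
Take a $(\rho,0)$-admissible mechanism, and first run it under the product of its noise marginals. The arms share their responses at stages $t\ge2$. Let $Y(s)$ be the outcome when the continuation starts at state $s$. If $s,s'$ are at stage $t$ and have types $\theta,\theta'$, then
\begin{equation}
 \Pr\{Y(s)=Y(s')\}\ge d_{h-t}(\theta,\bar\theta').\label{eq:nested}
\end{equation}
For $t=h$, the left side is the probability that two bits with means $\theta$ and $1-\theta'$ differ. For $t<h$, condition on $\xi_{t+1}$ and apply the bound at stage $t+1$. The first successor type and the reflected second one form a coupling of $\theta$ and $\bar\theta'$, which gives~\eqref{eq:nested}.

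Among three bits, two are equal. So each triple $\{i\}\times\mathbb Z_3$ contains distinct states $s,s'$ with $\Pr\{Y(s)=Y(s')\}\ge1/3$. Let $s''$ be the third state. Whatever the first-stage coupling,
\[
 \Pr\big(S_1^B\in\{s,s'\},\ S_1^A\ne s''\big)\ge\frac{2(1-2\rho)}{3N}-\frac{1-2\rho}{3N}=\frac{1-2\rho}{3N}.
\]
On this event, either $S_1^A\in\{s,s'\}$, or $S_1^A$ has type $\theta^j$ with $j\ne i$. The conditional agreement probability is at least $1/3\ge\eta$ in the first case, and at least $\eta$ in the second by~\eqref{eq:nested}.

These $N$ events are disjoint from each other and from the event that $B$ starts at a sure state. That last event has probability $2\rho$. Its conditional agreement probability is $1/2$, because every starting state of $A$ has symmetric type. Under the product law we therefore have
\[
 \Pr(Y^A=Y^B)\ge\rho+(1-2\rho)\eta/3.
\]
Passing to $J$ lowers this probability by at most $\rho$. By~\eqref{eq:agree}, $H\le1/2-(1-2\rho)\eta/6$. Since $6\cdot1616<10^4$, the theorem follows.\hfill$\square$

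\section{Proofs for the extensions}\label{app:ext}
\paragraph{The frontier~\eqref{eq:example}.}
By Corollary~\ref{cor:exact} it suffices to solve the program. Both arms have risk $1/2$, so harm is half the disagreement probability. Condition on $S_1^A=s\le1/2$. Let $x$ be the mean of $Y^B$, and let $c$ be its covariance with $Y^A$ under $\gamma$.

Since $Y^B$ is a function of $S_1^B$, under $\gamma_0$ the two outcomes are independent with the same means. The two conditional outcome laws are thus at total variation $2|c|$, and $\rho$ is at least the average of this quantity. Because $c\le x(1-s)$, the conditional disagreement satisfies
\[
 s+(1-2s)x-2c\ge s-|c|/(1-s).
\]
The case $s>1/2$ is symmetric. With $u=\min(s,1-s)$, lowering the conditional disagreement from $u$ by an amount $e\le u$ therefore costs at least $2(1-u)e$.

The cost per unit decreases in $u$, so the best allocation removes all disagreement on a set $\{u>\tau\}$. It is attained by taking $Y^B=Y^A$ there and $Y^B=\one\{s>1/2\}$ elsewhere, with $S_1^B$ uniform on the corresponding unit interval. The cost is $\int_\tau^{1/2}4u(1-u)\,du=1/3-2\tau^2+4\tau^3/3$. The remaining disagreement is $\int_0^\tau2u\,du=\tau^2$. Exchanging the two unit intervals of arm $B$ complements $Y^B$ and gives $U=1/2-L$.\hfill$\square$

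\paragraph{Irrelevant covariates.}
Adding independent bits to a feasible pair, or deleting them, preserves~\eqref{eq:lp} and the harm. So $L^*,U^*$ do not change. The enlarged model is $2^{-b}$-diffuse.

Take every $m_t=m=\lceil10(h+1)n^2/\eta\rceil$. Use the interval construction of Lemma~\ref{lem:letters}, with $\psi$ the pair of next original states. Except with probability $n^2/m$ per stage, the next original state is a fixed function of the current one and the letter. Hence $e\le(h+1)n^2/m$, and the first two terms of~\eqref{eq:realize} total at most $\eta/2$. The tree $\mathbb T_1$ has at most $2m^{3h}$ nodes, so $\log_2n_t\le2m^{3h}\log_2m$. The last term is then at most $\eta/2$ once $b\ge2m^{3h}\log_2m+\log_2(32h^2/\eta^2)$.\hfill$\square$

\paragraph{Absorbing states.}
Let $E_t\subseteq\cS_t$ be measurable sets with $E_{h+1}=\{0,1\}$. Suppose that each arm moves every state of $E_t$ deterministically into $E_{t+1}$, and that atoms outside these sets are at most $\eps$. Append a fresh uniform coordinate in $[0,1]$ to the states of $E_t$, $t\le h$.

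The new model is $\eps$-diffuse and has the same $\delta^{\min}$, and feasible pairs lift to it with the same harm. Apply Theorem~\ref{thm:upper} there. Then delete the extra coordinate from every response, and use the deterministic transitions on $E_t$. The resulting trajectories are almost surely the projections of the enlarged ones. The harm, the budgets and single-world independence are all preserved.\hfill$\square$
\end{document}
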